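\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\inj}[1]{\lVert #1\rVert_{\mathrm{inj}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hsep}{h_{\mathrm{Sep}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\KronPow}{KronPow}

\title{Two Copies Suffice: Kronecker Powers and\\ Polynomial Optimization over the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
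\sloppy
\maketitle

\begin{abstract}
The maximum of a degree-$d$ form on the unit sphere is not multiplicative under
Kronecker products. Taking $k$ copies can gain a factor $n^{d/4-1/2}$ per copy
for random forms, while the general upper bound on this gain has been
$n^{d/2-1}$.

We prove that the largest possible gain already occurs at two copies. For
complex tensors of any order and dimension, the quantity
$\NN(T)=\inj{T\boxtimes\overline T}^{1/2}$ is exactly multiplicative:
\[
 \NN(T\boxtimes U)=\NN(T)\,\NN(U).
\]
Hence the asymptotic injective norm of a real tensor equals $\NN(T)$. The
worst-case gap of the Kronecker-powered objective is $\Theta_d(n^{d/4-1/2})$,
and random spherical harmonics attain it. We also obtain weak multiplicativity
of the best separable state value with the optimal exponent:
$\hsep(M^{\otimes k})\le\hsep(M)^{k/2}$ for all $0\preceq M\preceq I$.

As an algorithmic consequence, if level $q$ of the symmetric-extension
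eigenvalue hierarchy has constant value, then the true value is at least
$n^{-O(1/\log q)}$. This rate is optimal for the hierarchy. For all $c,\delta>0$
it distinguishes best separable state value at least $c$ from value at most
$2^{-O(1/(c\delta))}$ in time $\exp(\widetilde O(n^\delta))$. We also determine
the regularized relative entropy of entanglement of the antisymmetric state and
give a dimension-free lower bound on entanglement cost.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be a real form of degree $d$ in $n$ variables, let $T_P$ be its
symmetric coefficient tensor, and write
\[
 \norm{P}_\infty=\max_{x\in\mathbb S^{n-1}}|P(x)|.
\]
A common way to bound this quantity is to raise the objective to a power, relax
the resulting problem, and take a root afterwards. The Kronecker power
$P^{\boxtimes k}$ is the degree-$d$ form on $(\RR^n)^{\otimes k}$ whose
coefficient tensor is the product of $k$ copies of $T_P$, grouped mode by mode.
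It satisfies $P^{\boxtimes k}(x^{\otimes k})=P(x)^k$. Dropping the requirement
that the argument be a tensor power gives the relaxation
\[
 \KronPow_k(P)=\norm{P^{\boxtimes k}}_\infty^{1/k}\ \ge\ \norm{P}_\infty .
\]

The limit of $\KronPow_k(P)$ matters for two reasons. It is a lower bound on
every certificate that tensorizes, such as the operator norm of an unfolding.
It also measures how well a gap survives repetition. We determine this limit for
every $P$, and then use the answer to analyze an efficiently computable
hierarchy.

\subsection{Powered objectives on the sphere: algorithms and lower bounds}

\paragraph{Linear and semidefinite relaxations.}
Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{BGGLT17} showed that
degree-$q$ sum-of-squares (SoS), applied to $P^{q/d}$, approximates
$\norm P_\infty$ within $O_d((n/q)^{d/2-1})$. Random tensors give gaps with
exponent $d/4-1/2$ \cite{BGL17}. Ghosh \cite{Gho26} proved that random spherical
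harmonics force exponent $d/2-1/2$ on instance-independent moment LPs with the
powered objective, and asked whether a similar dependence on $d$ occurs for
semidefinite hierarchies. That paper is our starting point. The same two
exponents, $d/4-1/2$ and $d/2-1$, have been the lower and upper bounds for the
Kronecker-powered objective.

\paragraph{Failure of multiplicativity.}
For a positive semidefinite operator $M$ on a tensor product of $t$ spaces, the
\emph{best separable state} value is
\[
 \hsep(M)=\max_{\norm{x_j}=1}\ip{x_1\otimes\cdots\otimes x_t}{M(x_1\otimes\cdots\otimes x_t)} .
\]
It is the square of the injective norm of a tensor of order $t+1$. Werner and
Holevo \cite{WH02} found that it is not multiplicative. Hayden and Winter
\cite{HW08} obtained nearly maximal violations by pairing a random channel with
its complex conjugate. See \cite{ZCH10} for the corresponding statements about
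tensors.

\paragraph{Weak multiplicativity.}
Harrow and Montanaro \cite{HM13} and Montanaro \cite{Mon13} raised the question
whether $\hsep(M^{\otimes k})\le\hsep(M)^{\alpha k}$ for a universal $\alpha>0$
and all $0\preceq M\preceq I$. The antisymmetric projector forces
$\alpha\le1/2$. Montanaro proved exponent $1/2-o(1)$ for random subspaces in a
suitable range of dimensions. Christandl, Schuch and Winter \cite{CSW12} proved
exponential decay for the antisymmetric projector. For general $M$, Lancien and
Winter \cite{LW17} obtained a decay rate that deteriorates with the dimension.
For random orthogonal channels, Fukuda and Nechita \cite{FN18} found that
products of Bell pairs are asymptotically optimal among fixed input sequences.
Our theorem gives a worst-case statement of this kind.

\paragraph{Algorithms for best separable state.}
The symmetric-extension hierarchy \cite{DPS04}, taken without partial-transpose
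constraints, needs one eigenvalue computation per level; see \cite{LJ26} for a
related hierarchy for real forms. It gives quasipolynomial-time algorithms when
$M$ is a one-way LOCC measurement \cite{BCY11}. For general $M$, Barak, Kothari
and Steurer \cite{BKS17} distinguish value $1$ from value $1-\varepsilon$ in
time $\exp(\widetilde O_\varepsilon(\sqrt n))$. Their result was sharpened by
Jeronimo, Wu and Xu \cite{JWX26}; see also \cite{AHR26}. We know of no published
algorithm with a smaller power of $n$ in the exponent, for any constant gap.

\subsection{The two-copy norm and the main theorem}

Let $T\in H_1\otimes\cdots\otimes H_d$ and $U\in K_1\otimes\cdots\otimes K_d$,
where all spaces are finite-dimensional complex Hilbert spaces with fixed
orthonormal bases. The \emph{Kronecker product} $T\boxtimes U$ is $T\otimes U$
viewed as a tensor of order $d$ with modes $H_i\otimes K_i$. Define
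\[
 \inj T=\max_{\norm{x_i}=1}|\ip{x_1\otimes\cdots\otimes x_d}{T}|,
 \qquad
 \NN(T)=\inj{T\boxtimes\overline T}^{1/2},
\]
where the maximum is over complex vectors and $\overline T$ is the entrywise
conjugate.

\begin{theorem}[Main theorem: two copies suffice]\label{thm:main}
For all tensors $T$ and $U$ of the same order,
\begin{equation}\label{eq:main}
 \NN(T\boxtimes U)=\NN(T)\,\NN(U).
\end{equation}
Consequently $\inj{T_1\boxtimes\cdots\boxtimes T_k}\le\prod_j\NN(T_j)$. If $T$
is real, then $\lim_{k}\inj{T^{\boxtimes k}}^{1/k}=\NN(T)$, and the limit is
attained at every even $k$.
\end{theorem}

There is no error term and no dependence on the dimensions. In particular, $\NN$
is the smallest upper bound on the injective norm that is submultiplicative and
invariant under conjugation. Applying the theorem to $\hsep$ answers the weak
multiplicativity question.

\begin{theorem}[Weak multiplicativity]\label{thm:weak}
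For any number of parties, every $M\succeq0$ and every $k\ge1$,
\[
 \hsep(M^{\otimes k})\le\hsep(M\otimes\overline M)^{k/2}
 \le\bigl(\norm M\,\hsep(M)\bigr)^{k/2}.
\]
\end{theorem}

Here each party holds its $k$ subsystems jointly and may entangle them. Thus
plain parallel repetition of a protocol with unentangled proofs reduces
soundness $s$ to at most $s^{k/2}$.

\subsection{Comparison with the LP and SDP guarantees}

\paragraph{The gap of the Kronecker-powered objective.}
As in \cite{Gho26}, a \emph{random harmonic} is a uniformly random harmonic form
of degree $d$ with unit $L^2$ norm for the probability measure on the sphere.

\begin{theorem}[Exact degree dependence]\label{thm:gap}
For every real form $P$ of degree $d\ge2$ in $n$ variables and every $k\ge1$,
\[
 \KronPow_k(P)\le\lim_{j\to\infty}\KronPow_j(P)=\NN(T_P)
 \le2^{d/2}\,n^{d/4-1/2}\norm P_\infty .
\]
For even $d$ and $n\ge3$, a random harmonic satisfies
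$\KronPow_k(P)\ge c_d\,n^{d/4-1/2}\norm P_\infty$ for all even $k$, with
probability at least $1-e^{-n}$. The constant $c_d>0$ depends only on $d$.
\end{theorem}

So the ensemble that forces exponent $d/2-1/2$ on LPs is also a worst case for
Kronecker powers, but here the exponent is $d/4-1/2$. We do not claim that
$\KronPow_k$ is efficiently computable.

\paragraph{A computable hierarchy.}
Let $M$ act on $(\CC^n)^{\otimes t}$. Give each of the $t$ parties $q$ copies of
$\CC^n$, let $M$ act on the first copy of each party, and compress this operator
to $\Sym^q(\CC^n)^{\otimes t}$. Let $\lambda_q(M)$ be the largest eigenvalue of
the compression. It can be computed in time $n^{O(tq)}$, and
$\lambda_q(M)\ge\hsep(M)$.

\begin{theorem}[Optimal rate for the eigenvalue hierarchy]\label{thm:hier}
Let $q\ge t\ge2$, let $L=\lfloor\log q/\log t\rfloor$, and let
$0\preceq M\preceq I$ be nonzero. Then
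\begin{equation}\label{eq:hier}
 \hsep(M)\ge\bigl(2\,n^{t^2/L}\bigr)^{-2/\lambda_q(M)} .
\end{equation}
Conversely, let $t=2$, $q\ge2$ and $n=(2q)^j$ with $j\ge2$ even. There is a
projector $M$ with $\lambda_q(M)=1$ and $\hsep(M)\le n^{-1/(2\log_2 2q)}$.
\end{theorem}

Take $t=2$ and $q=\lceil n^\delta\rceil$ with $0<\delta\le1$. For large $n$ we
have $n^{4/L}\le2^{8/\delta}$. Hence $\hsep(M)\ge c$ can be distinguished from
$\hsep(M)\le2^{-O(1/(c\delta))}$ in time $\exp(O(n^\delta\log n))$, for arbitrary
$0\preceq M\preceq I$. This goes below the exponent $\sqrt n$ of
\cite{BKS17,JWX26} and does not need perfect completeness. In exchange it needs
a large constant gap, whereas those papers treat $1$ versus $1-\varepsilon$.
Remark~\ref{rem:sos} translates the bound to real forms and to SoS.

\subsection{Why two copies?}

Two copies are needed because of the Bell vector
$\Phi=n^{-1/2}\sum_i e_i\otimes e_i$. It gives
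\begin{equation}\label{eq:bell}
 P^{\boxtimes2}(\Phi)=n^{-d/2}\norm{T_P}_{\mathrm F}^2,
\end{equation}
which far exceeds $\norm P_\infty^2$ when $P$ is random. One might expect
vectors entangled across three or more copies to do better still.

The obstacle is the following. Split the copies, which we call \emph{sites},
into two groups. By Cauchy--Schwarz, the value of a solution is at most the
geometric mean of the values of two new solutions. Each new solution pairs one
group with its mirror image. If the original solution is asymptotically optimal,
then both new ones are nearly optimal, even when one group is a small fraction
of the sites. On a small random set of sites, however, a state is close to a
mixture of product states. The mirror construction applied to a product state
uses only pairs of sites.

\subsection{Proof overview}

Let $R$ be the growth rate of the injective norm per site, and consider a tensor
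with $k$ sites, where $k$ is large. Our main lemma finds a set $S$ containing a
fixed fraction of the sites, and one vector per mode whose marginal on $S$ is
\emph{exactly} a product state. Restricting to such vectors costs only a factor
$e^{\eta|S|}$. The mirror inequality across $S$ then gives
\[
 R^k e^{-o(k)}\le e^{\eta|S|}\,\NN(T)^{|S|}R^{k-|S|},
\]
so $R\le e^\eta\,\NN(T)$. The fraction $|S|/k$ depends badly on the dimension
and on $\eta$. This does no harm, because $k\to\infty$ first.

The delicate point is that the cost must be small compared with $|S|$, and not
merely compared with $k$. We obtain product marginals by measuring other sites,
as in the work of Brand\~ao and Harrow \cite{BH13}, which adapts the conditioning
method of \cite{RT12}. This requires measuring many more than $|S|$ sites, so we
cannot afford to pay for each of them. We pay only for the information that they
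carry about $S$. A pigeonhole argument over scales makes that information at
most $\eta|S|$. The $d$ modes are treated one after another on nested sets.

The mirror inequality is a Cauchy--Schwarz inequality of a familiar type.
Compare Haagerup's inequality in operator space theory \cite{Pis96}, and its use
for reflected entropy in \cite{AFLR24}. The new step is to apply it across a
sparse set of sites at a cost that is small relative to that set.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:mult} proves
the main lemma and the theorems above, and then gives consequences for entropies
and entanglement measures. Appendix~\ref{app:meas} proves a standard estimate on
measurements.

\section{Preliminaries for Kronecker powers}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural unless a base is shown. Inner products are antilinear in
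the first argument. A \emph{state} is a positive semidefinite operator of trace
one, and the marginals of a unit vector $X$ are the partial traces of $XX^*$. We
write $\norm\cdot$ for the Euclidean or operator norm, and $\norm\cdot_p$ for
Schatten norms. Choosing product vectors shows that
$\inj{T\boxtimes U}\ge\inj T\inj U$. Since $\inj{\overline T}=\inj T$, it
follows that $\inj T\le\NN(T)$ and $\NN(T\boxtimes U)\ge\NN(T)\NN(U)$.

\subsection{The mirror inequality and the two-copy norm}

For states $\sigma_i$ on $H_i$, put
\[
 Q_T(\sigma_1,\ldots,\sigma_d)
 =\ip{T}{(\sigma_1^{1/2}\otimes\cdots\otimes\sigma_d^{1/2})T}.
\]

\begin{lemma}[Mirror inequality]\label{lem:mirror}
Let $X_i\in H_i\otimes K_i$ be unit vectors with marginals $\rho_i$ on $H_i$ and
$\tau_i$ on $K_i$. Then
\begin{equation}\label{eq:mirror}
 |\ip{X_1\otimes\cdots\otimes X_d}{T\boxtimes U}|^2
 \le Q_T(\rho_1,\ldots,\rho_d)\,Q_U(\tau_1,\ldots,\tau_d).
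\end{equation}
Moreover,
\begin{equation}\label{eq:Nformula}
 \NN(T)^2=\max_{\sigma_1,\ldots,\sigma_d}Q_T(\sigma_1,\ldots,\sigma_d),
 \qquad
 \inj{T\boxtimes U}\le\NN(T)\NN(U).
\end{equation}
\end{lemma}
\begin{proof}
Take Schmidt decompositions
$X_i=\sum_a\lambda_{i,a}^{1/2}u_{i,a}\otimes v_{i,a}$. For
$\mathbf a=(a_1,\ldots,a_d)$ set
\[
 w_{\mathbf a}=\prod_i\lambda_{i,a_i}^{1/2},\qquad
 T_{\mathbf a}=\ip{\textstyle\bigotimes_i u_{i,a_i}}{T},\qquad
 U_{\mathbf a}=\ip{\textstyle\bigotimes_i v_{i,a_i}}{U}.
\]
The inner product in \eqref{eq:mirror} is
$\sum_{\mathbf a}w_{\mathbf a}T_{\mathbf a}U_{\mathbf a}$. The two factors on the
right are $\sum w_{\mathbf a}|T_{\mathbf a}|^2$ and
$\sum w_{\mathbf a}|U_{\mathbf a}|^2$. So \eqref{eq:mirror} is Cauchy--Schwarz.

Now take $U=\overline T$. The functions $Q_T$ and $Q_{\overline T}$ have the
same maximum, so \eqref{eq:mirror} gives $\NN(T)^2\le\max Q_T$. For given states
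$\rho_i$, the choice $v_{i,a}=\overline{u_{i,a}}$ makes the inner product equal
to $Q_T(\rho_1,\ldots,\rho_d)$. This proves the formula for $\NN$. The last
inequality follows from that formula and \eqref{eq:mirror}.
\end{proof}

\begin{lemma}[Size of the two-copy norm]\label{lem:size}
If $d\ge2$ and all modes have dimension at most $n$, then
$\NN(T)\le n^{(d-2)/4}\inj T$.
\end{lemma}
\begin{proof}
Work in eigenbases of $\sigma_1,\ldots,\sigma_d$, with eigenvalues
$\lambda_{i,a}$. Fixing the indices $\mathbf a=(a_3,\ldots,a_d)$ leaves a matrix
$T^{\mathbf a}$ of operator norm at most $\inj T$. H\"older's inequality gives
$\norm{\sigma_1^{1/4}T^{\mathbf a}\sigma_2^{1/4}}_2\le\inj T$. Therefore
\[
 Q_T(\sigma_1,\ldots,\sigma_d)
 =\sum_{\mathbf a}\prod_{i\ge3}\lambda_{i,a_i}^{1/2}\,
   \norm{\sigma_1^{1/4}T^{\mathbf a}\sigma_2^{1/4}}_2^2
 \le n^{(d-2)/2}\inj T^2,
\]
because $\sum_a\lambda_{i,a}^{1/2}\le\sqrt n$.
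\end{proof}

\subsection{Real forms and separable values}

Banach's theorem \cite{Ban38} says that a real symmetric multilinear form
attains its maximum modulus over real unit vectors at equal arguments. Splitting
each complex argument into real and imaginary parts then gives
\begin{equation}\label{eq:real}
 \norm P_\infty\le\inj{T_P}\le2^{d/2}\norm P_\infty ,
\end{equation}
in every dimension.

Given $M\succeq0$ on $H_1\otimes\cdots\otimes H_t$, let
$T_M\in H_0\otimes H_1\otimes\cdots\otimes H_t$ be a purification, so that
$\tr_{H_0}T_MT_M^*=M$. Optimizing over the vector in $H_0$ gives
$\inj{T_M}^2=\hsep(M)$. The tensor $T_M\boxtimes T_{M'}$ purifies $M\otimes M'$,
and $\overline{T_M}$ purifies $\overline M$.

\begin{lemma}[Two copies of a separable value]\label{lem:hsep2}
With $\Sigma=\sigma_1^{1/2}\otimes\cdots\otimes\sigma_t^{1/2}$ ranging over all
choices of states $\sigma_j$,
\[
 \hsep(M\otimes\overline M)=\NN(T_M)^4=\max_\Sigma\tr(M\Sigma M\Sigma)
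 \le\norm M\,\hsep(M).
\]
\end{lemma}
\begin{proof}
We have $Q_{T_M}(\sigma_0,\ldots,\sigma_t)=\tr(\sigma_0^{1/2}\omega)$, where
$\omega$ is the marginal on $H_0$ of $(I\otimes\Sigma^{1/2})T_M$. The maximum
over $\sigma_0$ is $\norm\omega_2$. The complementary marginal is
$\Sigma^{1/2}M\Sigma^{1/2}$, and it has the same nonzero spectrum. This proves
the formula. Finally,
$\tr(M\Sigma M\Sigma)\le\norm M\tr(M\Sigma^2)$, and $\Sigma^2$ is a product state.
\end{proof}

\subsection{Entropy and measurements}

We write $S(\cdot)$ for von Neumann entropy, $I(\cdot:\cdot\mid\cdot)$ for
conditional mutual information, and
$D(\nu\|\rho)=\tr\nu(\log\nu-\log\rho)$. The fidelity is
$F(\rho,\sigma)=\norm{\rho^{1/2}\sigma^{1/2}}_1$. We use the following standard
results; see \cite{Wat18}.
\begin{itemize}
\item Strong subadditivity, the chain rule, and monotonicity of $D$ under
channels.
\item The Holevo bound: $I(Z:B)\le S(B)$ when $Z$ is classical.
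\item Uhlmann's theorem: if a unit vector $W\in H\otimes K$ has marginal $\rho$
on $H$ and $\dim K\ge\dim H$, then every state $\sigma$ on $H$ is the marginal
of a unit vector $X\in H\otimes K$ with $|\ip XW|=F(\rho,\sigma)$.
\end{itemize}

\begin{fact}[Variational inequalities]\label{fact:var}
For states $\nu,\rho,\sigma$ and a positive definite operator $B$,
\begin{align}
 \log F(\rho,\sigma)&\ge-\tfrac12D(\nu\|\rho)-\tfrac12D(\nu\|\sigma),\label{eq:fid}\\
 \tr(\nu\log B)&\le D(\nu\|\sigma)+\log\tr(\sigma B).\label{eq:dv}
\end{align}
\end{fact}
\begin{proof}
For $A,B\succ0$, the Gibbs variational principle and the Golden--Thompson
inequality give $S(\nu)+\tr\nu(\log A+\log B)\le\log\tr(AB)$. Take $A=\sigma$
for \eqref{eq:dv}. Take $A=\rho^{1/2}$ and $B=\sigma^{1/2}$ for \eqref{eq:fid},
and use $\tr\rho^{1/2}\sigma^{1/2}\le F(\rho,\sigma)$. For singular states, add
$\varepsilon I$ and let $\varepsilon\to0$.
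\end{proof}

\begin{lemma}[Measuring a small system]\label{lem:meas}
For every $n$ there are a measurement on $A=\CC^n$ with finitely many outcomes
and a constant $K_n$ with the following property. For every state on $AB$, where
$B$ has any finite dimension, the outcome $Y$ satisfies
\[
 I(A:B)\le K_n\,I(Y:B)^{1/4}.
\]
\end{lemma}

This is the usual property of an informationally complete measurement. The proof
is in Appendix~\ref{app:meas}.

\section{Multiplicativity of the two-copy norm}\label{sec:mult}

Throughout this section a vector in $(\CC^n)^{\otimes k}$ has $k$ sites, indexed
by $[k]$. A \emph{product state on} $S\subseteq[k]$ is a state
$\bigotimes_{a\in S}\sigma_a$, where the $\sigma_a$ may be mixed and may differ.
We assume $n\ge2$, since padding a tensor with zeros changes none of our norms.

\subsection{The main lemma}

\begin{lemma}[Product marginals on a common set of sites]\label{lem:main}
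For all $n,d$ and $\eta>0$ there are $p>0$ and $k_0$ with the following
property. Let $k\ge k_0$, and let $G$ be a tensor of order $d$ each of whose
modes is $(\CC^n)^{\otimes k}$. Then there are a set $S\subseteq[k]$ with
$|S|\ge pk$ and unit vectors $X_1,\ldots,X_d$ such that the marginal of each
$X_i$ on $S$ is a product state, and
\[
 |\ip{X_1\otimes\cdots\otimes X_d}{G}|\ge e^{-\eta|S|}\inj G .
\]
\end{lemma}

We first prove a statement about a single state. The main lemma and the main
theorem follow in Section~\ref{sec:mainproof}.

\subsection{A sparse marginal is nearly a product}

\begin{lemma}[Product extraction]\label{lem:extract}
For all $n$ and $\eta>0$ there are $p(n,\eta)>0$ and $k_0(n,\eta)$ with the
following property. For every $k\ge k_0(n,\eta)$ and every state $\rho$ on
$(\CC^n)^{\otimes k}$, there are a set $S$ with $p(n,\eta)\,k\le|S|\le k/2$ and
a product state $\sigma$ on $S$ such that
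\[
 F(\rho_S,\sigma)\ge e^{-\eta|S|}.
\]
\end{lemma}
\begin{proof}
Choose an integer $L\ge1$ with $K_n(\log n/L)^{1/4}\le\eta$, where $K_n$ comes
from Lemma~\ref{lem:meas}. Put
\[
 J=\lceil(L+1)\log n/\eta\rceil,\qquad k_0=(L+1)^J,\qquad p=1/(2k_0).
\]
List the sites as $A_1,\ldots,A_k$ in a uniformly random order. The symbol $\EE$
denotes the average over this order.

\emph{Step 1: choose a scale.}
Let $s(m)=\EE\,S(A_1\cdots A_m)$. Strong subadditivity shows that $s$ is concave,
and $s(0)=0$. Hence $a(m)=s(m)/m$ is nonincreasing, with values in $[0,\log n]$.
Let $m_i=\lfloor k/k_0\rfloor(L+1)^i$ for $0\le i\le J$; these numbers are at
most $k$. Some $i<J$ satisfies $a(m_i)-a(m_{i+1})\le\log n/J$. Put $m=m_i$. Then
$pk\le m\le k/(L+1)\le k/2$.

Let $S$ consist of the first $m$ sites, and let $V$ consist of the next $Lm$
sites. Since $a(Lm)\le a(m)$,
\begin{equation}\label{eq:scale}
\begin{aligned}
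 \EE\,I(S:V)&=s(m)+s(Lm)-s((L+1)m)\\
 &\le(L+1)m\,\bigl[a(m)-a((L+1)m)\bigr]\le\eta m .
\end{aligned}
\end{equation}

\emph{Step 2: measure part of $V$.}
Let $Y_j$ be the outcome of the measurement of Lemma~\ref{lem:meas} on
$A_{m+j}$. Put $Z_j=(Y_1,\ldots,Y_j)$ and $B=A_1\cdots A_{m-1}$. For each order,
the chain rule and the Holevo bound give
\[
 \sum_{j=0}^{Lm-1}I(Y_{j+1}:B\mid Z_j)=I(Z_{Lm}:B)\le m\log n .
\]
So there is a fixed $j<Lm$ with $\EE\,I(Y_{j+1}:B\mid Z_j)\le\log n/L$. From now
on, measure only the sites $A_{m+1},\ldots,A_{m+j}$, and write $Z=Z_j$. Apply
Lemma~\ref{lem:meas} to the state conditioned on each value of $Z$. Concavity of
$u\mapsto u^{1/4}$ gives
\[
 \EE\,I(A_{m+j+1}:B\mid Z)\le\eta .
\]

The order is uniform, so we may exchange the labels of unmeasured sites. Thus
$\EE\,I(A_m:B\mid Z)\le\eta$. For $\ell\le m$, exchanging $A_\ell$ with $A_m$ and
discarding sites of $B$ gives $\EE\,I(A_\ell:A_1\cdots A_{\ell-1}\mid Z)\le\eta$.
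Summing over $\ell$,
\begin{equation}\label{eq:tc}
 \EE\sum_{\ell=1}^m I(A_\ell:A_1\cdots A_{\ell-1}\mid Z)\le\eta m .
\end{equation}

\emph{Step 3: select one outcome.}
Let $\nu^z$ be the state of $S$ conditioned on $Z=z$, and let $\sigma^z$ be the
product of its one-site marginals. For each order, the average of
$D(\nu^z\|\sigma^z)$ over $z$ is the sum in \eqref{eq:tc}. The average of
$D(\nu^z\|\rho_S)$ is $I(S:Z)$, which is at most $I(S:V)$. By \eqref{eq:scale}
and \eqref{eq:tc}, some order and some outcome $z$ satisfy
\[
 D(\nu^z\|\rho_S)+D(\nu^z\|\sigma^z)\le2\eta m .
\]
Now \eqref{eq:fid} gives $F(\rho_S,\sigma^z)\ge e^{-\eta m}$.
\end{proof}

\subsection{Proof of the main lemma and main theorem}\label{sec:mainproof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We may assume $G\ne0$. Define parameters in the order $i=d,d-1,\ldots,1$ by
\[
 \eta_i=\frac\eta d\prod_{j>i}p_j,\qquad p_i=p(n,\eta_i),
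\]
and put $p=p_1\cdots p_d$. Take $k$ so large that $pk\ge k_0(n,\eta_i)$ for all
$i$.

Start with $S_0=[k]$ and with unit vectors $X_1,\ldots,X_d$ that attain $\inj G$.
For $i=1,\ldots,d$ in turn, we replace $X_i$ and choose $S_i\subseteq S_{i-1}$ as
follows. Let $v>0$ be the modulus of the current objective value. Contracting
$G$ with the current vectors in all modes other than $i$ gives a vector $wW$,
where $\norm W=1$ and $w\ge v$.

Apply Lemma~\ref{lem:extract}, with parameter $\eta_i$, to the marginal of $W$ on
$S_{i-1}$. We obtain $S_i\subseteq S_{i-1}$ with
$p_i|S_{i-1}|\le|S_i|\le k/2$, and a product state $\sigma$ on $S_i$. Since
$|S_i|\le k/2$, Uhlmann's theorem applies inside $(\CC^n)^{\otimes k}$. It gives
a unit vector $X_i'$ with marginal $\sigma$ on $S_i$ and
$|\ip{X_i'}{W}|\ge e^{-\eta_i|S_i|}$. Replace $X_i$ by $X_i'$. The new objective
value has modulus at least $e^{-\eta_i|S_i|}v$.

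Finally, set $S=S_d$, so that $|S|\ge pk$. Each $X_i$ has a product marginal on
$S_i$, and hence on $S\subseteq S_i$. Since $|S|\ge|S_i|\prod_{j>i}p_j$, we have
$\eta_i|S_i|\le\eta|S|/d$. The $d$ replacements therefore lose a factor of at
most $e^{\eta|S|}$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T\ne0$ have all modes equal to $\CC^n$, and define
\[
 R(T)=\sup_{m\ge1}\inj{(T\boxtimes\overline T)^{\boxtimes m}}^{1/2m}
     =\sup_{m\ge1}\NN(T^{\boxtimes m})^{1/m}.
\]
Then $0<\NN(T)\le R(T)\le\norm T_{\mathrm F}$. By supermultiplicativity and
Fekete's lemma, the supremum is also the limit. We claim that
\begin{equation}\label{eq:RN}
 R(T)=\NN(T).
\end{equation}

Write $R=R(T)$ and fix $\eta>0$. For large even $k$, let
$G=(T\boxtimes\overline T)^{\boxtimes k/2}$, so that $\inj G=R^ke^{-o(k)}$. Regard
$G$ as having $k$ sites, where site $a$ carries a tensor
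$T_a\in\{T,\overline T\}$. Take $S$ and $X_1,\ldots,X_d$ from
Lemma~\ref{lem:main}. Reordering the sites in the same way in every mode, write
$G=G_S\boxtimes G_{S^c}$. We apply \eqref{eq:mirror} to this splitting.

The marginal of $X_i$ on $S$ has the form
$\rho_i=\bigotimes_{a\in S}\sigma_{i,a}$. Hence
\[
 Q_{G_S}(\rho_1,\ldots,\rho_d)
 =\prod_{a\in S}Q_{T_a}(\sigma_{1,a},\ldots,\sigma_{d,a})
 \le\NN(T)^{2|S|},
\]
by \eqref{eq:Nformula} and $\NN(\overline T)=\NN(T)$. On the other side,
$G_{S^c}\boxtimes\overline{G_{S^c}}$ is a reordering of
$(T\boxtimes\overline T)^{\boxtimes(k-|S|)}$. So \eqref{eq:Nformula} bounds every
value of $Q_{G_{S^c}}$ by $R^{2(k-|S|)}$. Combining these estimates,
\[
 e^{-\eta|S|}R^ke^{-o(k)}\le\NN(T)^{|S|}R^{k-|S|}.
\]
Take logarithms and divide by $|S|\ge pk$, where $p$ does not depend on $k$.
Letting $k\to\infty$ gives $\log R\le\log\NN(T)+\eta$. Since $\eta$ was
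arbitrary, \eqref{eq:RN} follows.

Now let $T$ and $U$ be nonzero. Apply the inequality in \eqref{eq:Nformula} to
the tensors $T\boxtimes\overline T$ and $U\boxtimes\overline U$. Together with
\eqref{eq:RN}, it gives
\[
 \NN(T\boxtimes U)^2
 =\inj{(T\boxtimes\overline T)\boxtimes(U\boxtimes\overline U)}
 \le\NN(T\boxtimes\overline T)\,\NN(U\boxtimes\overline U)
 \le R(T)^2R(U)^2=\NN(T)^2\NN(U)^2 .
\]
The reverse inequality was noted in Section~\ref{sec:prelim}, so \eqref{eq:main}
holds. The bound on $\inj{T_1\boxtimes\cdots\boxtimes T_k}$ follows because
$\inj{\cdot}\le\NN(\cdot)$. For real $T$ we have
$\inj{T^{\boxtimes2m}}=\NN(T^{\boxtimes m})^2=\NN(T)^{2m}$, and the limit exists
by Fekete's lemma.
\end{proof}

\subsection{Weak multiplicativity and the gap for forms}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By Theorem~\ref{thm:main},
$\hsep(M^{\otimes k})=\inj{T_M^{\boxtimes k}}^2\le\NN(T_M)^{2k}$. Now apply
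Lemma~\ref{lem:hsep2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The coefficient tensor of $P^{\boxtimes k}$ is the real symmetric tensor
$T_P^{\boxtimes k}$. By \eqref{eq:real},
\[
 2^{-d/2}\inj{T_P^{\boxtimes k}}\le\norm{P^{\boxtimes k}}_\infty
 \le\inj{T_P^{\boxtimes k}}.
\]
Theorem~\ref{thm:main} gives the first inequality and the value of the limit.
Lemma~\ref{lem:size} and \eqref{eq:real} give the last inequality.

For the lower bound we use two facts from \cite[Section 2]{Gho26}. First, a
harmonic form of unit $L^2$ norm has
$\norm{T_P}_{\mathrm F}^2=n(n+2)\cdots(n+2d-2)/d!\ge n^d/d!$. Second, a random
one has $\norm P_\infty\le C_d\sqrt n$ with probability at least $1-e^{-n}$. For
even $k$, evaluating $P^{\boxtimes k}$ at $\Phi^{\otimes k/2}$ and using
\eqref{eq:bell} gives $\KronPow_k(P)\ge n^{d/4}/\sqrt{d!}$. Dividing proves the
claim.
\end{proof}

Two further consequences are needed below.

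\begin{corollary}[Exponential moments]\label{cor:mgf}
Let $0\preceq M\preceq I$, $s=\hsep(M)$ and $\theta\ge0$. Every state $\sigma$ on
$k$ copies that is separable across the parties satisfies
\[
 \tr\bigl(\sigma(I+\theta M)^{\otimes k}\bigr)\le(1+2\theta s+\theta^2s)^{k/2}.
\]
\end{corollary}
\begin{proof}
Apply the first inequality of Theorem~\ref{thm:weak} to $I+\theta M$, and expand
$(I+\theta M)\otimes(I+\theta\overline M)$. A marginal of a product state is a
product state, so $M\otimes I$ and $I\otimes\overline M$ both have separable
value $s$. Also $M\otimes\overline M\preceq M\otimes I$.
\end{proof}

\begin{corollary}[The antisymmetric projector]\label{cor:anti}
Let $\Pi_r$ project onto the antisymmetric subspace of $\CC^r\otimes\CC^r$, where
$r\ge2$. Then $\hsep(\Pi_r^{\otimes k})\le\bigl(\frac{r-1}{2r}\bigr)^{k/2}$, with
equality for even $k$.
\end{corollary}
\begin{proof}
Write $\Pi_r=(I-\mathbb F)/2$, where $\mathbb F$ is the swap. Let
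$\Sigma=a\otimes b$, where $a,b\succeq0$ and $\tr a^2=\tr b^2=1$. Then
\[
 \tr(\Pi_r\Sigma\Pi_r\Sigma)
 =\tfrac14\bigl[1-2\tr(a^2b^2)+(\tr ab)^2\bigr]
 \le\tfrac14\bigl[1+(1-\tfrac2r)(\tr ab)^2\bigr]\le\frac{r-1}{2r}.
\]
Here we used $\tr(a^2b^2)=\norm{ab}_2^2\ge(\tr ab)^2/r$ and $0\le\tr ab\le1$.
Equality holds for $a=b=I/\sqrt r$. Apply Lemma~\ref{lem:hsep2},
Theorem~\ref{thm:weak} and supermultiplicativity.
\end{proof}

Since $\hsep(\Pi_r)=1/2$, letting $r\to\infty$ confirms that the exponent $1/2$
in Theorem~\ref{thm:weak} cannot be increased.

\subsection{The eigenvalue hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Put $\lambda=\lambda_q(M)$ and $s=\hsep(M)$. Both are positive, since $M\ne0$.
Let $\rho$ be the state of a top eigenvector in $\Sym^q(\CC^n)^{\otimes t}$. It
is invariant under permuting the copies of any one party.

\emph{Step 1: find a scale with little correlation.}
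Let $\tau^{(k)}$ be the marginal of $\rho$ on the first $k$ copies of all
parties, and let $f(k)$ be its entropy. Then $f(1)\le t\log n$, $f\ge0$ and
$t^L\le q$. The differences $f(t^i)/t^i-f(t^{i+1})/t^{i+1}$ for $0\le i<L$ sum to
at most $t\log n$. So some $k=t^i$ with $tk\le q$ satisfies
\[
 tf(k)-f(tk)\le k\,\frac{t^2\log n}{L}.
\]
Divide the first $tk$ copies into $t$ blocks of size $k$. The left side is the
relative entropy between their joint state and the product of the block
marginals. In block $j$, discard every party except party $j$. By permutation
invariance, the remaining state is $\tau=\tau^{(k)}$. Let $\sigma$ be the product
of the marginals of $\tau$ on the $t$ parties. Monotonicity of relative entropy
gives
\begin{equation}\label{eq:smallcorr}
 D(\tau\|\sigma)\le k\,\frac{t^2\log n}{L}.
\end{equation}

\emph{Step 2: test all $k$ copies.}
Let $B=(I+\theta M)^{\otimes k}$. Concavity of the logarithm gives
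$\log(I+\theta M)\succeq\log(1+\theta)\,M$, and $M$ has expectation $\lambda$ on
each copy. Hence $\tr(\tau\log B)\ge k\lambda\log(1+\theta)$. By \eqref{eq:dv},
\eqref{eq:smallcorr} and Corollary~\ref{cor:mgf},
\[
 \lambda\log(1+\theta)\le\frac{t^2\log n}{L}+\frac12\log(1+2\theta s+\theta^2s).
\]
Take $\theta=s^{-1/2}$. The left side is at least $\frac\lambda2\log(1/s)$, and
the last term is at most $\log2$. Rearranging proves \eqref{eq:hier}.

\emph{Step 3: the matching example.}
Let $r=2q$, identify $\CC^n$ with $(\CC^r)^{\otimes j}$, and put
$M=\Pi_r^{\otimes j}$. Let $\psi\in(\CC^r)^{\otimes r}$ be the totally
antisymmetric unit vector. View $\psi^{\otimes j}$ as a vector in
$(\CC^n)^{\otimes2q}$. It is totally symmetric, because $j$ is even. It is fixed
by $M$ acting on any two of its $2q$ factors. Giving $q$ factors to each party
shows that $\lambda_q(M)=1$. By Corollary~\ref{cor:anti},
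$\hsep(M)\le2^{-j/2}=n^{-1/(2\log_22q)}$.
\end{proof}

\begin{remark}[Real forms and SoS]\label{rem:sos}
Let $P(x)=\norm{Ax^{\otimes t}}^2$ be a sum of squares, where $A$ is real and
$\norm A\le1$. We may assume that $A$ vanishes on the orthogonal complement of
the symmetric tensors. Put $M=A^\top A$. Applying \eqref{eq:real} to the forms
$\ip{y}{Ax^{\otimes t}}$ for real unit $y$ bounds $A$ on real product vectors.
Splitting into real and imaginary parts then gives
$\norm P_\infty\le\hsep(M)\le2^t\norm P_\infty$.

The homogeneous moment matrix of a degree-$2tq$ pseudoexpectation on the sphere
is a state on $\Sym^{tq}(\CC^n)$. So the SoS value of $P$ is at most
$\lambda_q(M)$. If that value is at least $c$, then
$\norm P_\infty\ge2^{-t}(2n^{t^2/L})^{-2/c}$. The matching example in Step~3
concerns the eigenvalue hierarchy only.
\end{remark}

\subsection{Output entropies and entanglement measures}

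For a completely positive map $\Lambda$, let
$\nu_p(\Lambda)=\max_\rho\norm{\Lambda(\rho)}_p$, where $\rho$ ranges over
states. Let $\overline\Lambda$ be the map with conjugated Kraus operators.

\begin{corollary}[Minimum output R\'enyi entropy]
For $p\in\{2,3,\ldots\}\cup\{\infty\}$,
\[
 \nu_p(\Lambda_1\otimes\cdots\otimes\Lambda_k)
 \le\prod_j\nu_p(\Lambda_j\otimes\overline{\Lambda_j})^{1/2}.
\]
In particular, the minimum output $p$-R\'enyi entropy is additive on tensor
products of channels of the form $\Lambda\otimes\overline\Lambda$.
\end{corollary}
\begin{proof}
For finite $p$, let $T_\Lambda$ be the order-$2p$ coefficient tensor of the
multilinear form $\tr\prod_{j=1}^p\Lambda(u_jv_j^\top)$. Then
$T_{\Lambda\otimes\Lambda'}=T_\Lambda\boxtimes T_{\Lambda'}$ and
$T_{\overline\Lambda}=\overline{T_\Lambda}$. Let $K_u$ be the matrix whose
columns are the images of $u$ under the Kraus operators. We have
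$\Lambda(uv^\top)=K_uK_{\overline v}^*$ and
$\norm{K_u}_{2p}^2=\norm{\Lambda(uu^*)}_p$. H\"older's inequality gives
$\inj{T_\Lambda}\le\nu_p(\Lambda)^p$. Equality holds with $u_j=u$ and
$v_j=\overline u$ for an optimal pure input $u$. Apply Theorem~\ref{thm:main},
and let $p\to\infty$ for the last case.
\end{proof}

Let $E_R(\rho)$ be the minimum of $D(\rho\|\sigma)$ over separable $\sigma$, and
let $E_R^\infty(\rho)=\lim_kE_R(\rho^{\otimes k})/k$. It is standard that
$E_R^\infty$ is a lower bound on the entanglement cost; see \cite{CSW12}.

\begin{corollary}[Regularized relative entropy of entanglement]\
\begin{enumerate}
\item If $\frac12\norm{\rho-\sigma}_1\ge\delta$ for every separable $\sigma$,
then $E_R^\infty(\rho)\ge\delta^2/4$, in every dimension.
\item The antisymmetric state $\alpha_r=\Pi_r/\tr\Pi_r$ has
$E_R^\infty(\alpha_r)=\frac12\log\frac{2r}{r-1}$.
\end{enumerate}
\end{corollary}
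\begin{proof}
(1) By the minimax theorem, some $0\preceq M\preceq I$ satisfies
$\tr(\rho M)\ge s+\delta$, where $s=\hsep(M)$. We have
$\log(I+\theta M)\succeq\theta M-\frac12\theta^2I$. For every separable $\sigma$
on $k$ copies, \eqref{eq:dv} and Corollary~\ref{cor:mgf} give
\[
 \tfrac1kD(\rho^{\otimes k}\|\sigma)
 \ge\theta(s+\delta)-\tfrac12\theta^2-\tfrac12(2\theta s+\theta^2s)
 \ge\theta\delta-\theta^2 .
\]
Take $\theta=\delta/2$.

(2) Measuring $\Pi_r^{\otimes k}$ gives
$D(\alpha_r^{\otimes k}\|\sigma)\ge-\log\tr(\sigma\Pi_r^{\otimes k})$. So the
lower bound follows from Corollary~\ref{cor:anti}.

The upper bound is the two-copy computation of Vollbrecht and Werner
\cite{VW01}. Take a product state with weight $\frac{r-1}{2r}$ on
$\Pi_r\otimes\Pi_r$, and twirl each copy independently by $U\otimes U$. The
result is separable, and its component on that subspace is
$\frac{r-1}{2r}\,\alpha_r^{\otimes2}$. Hence
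$E_R(\alpha_r^{\otimes2})\le\log\frac{2r}{r-1}$, and subadditivity of $E_R$
finishes the proof.
\end{proof}

For comparison, the dimension-independent lower bound on $E_R^\infty(\alpha_r)$
in \cite{CSW12} is $\frac12\log\frac43$.

\subsection{Future directions}

\paragraph{Signed forms and rounding.}
Theorem~\ref{thm:hier} needs $M\succeq0$, and it is strongest when
$\lambda_q(M)$ is bounded away from zero. It does not determine the
multiplicative gap of degree-$q$ SoS for arbitrary forms. Theorem~\ref{thm:gap}
suggests $(n/q)^{d/4-1/2}$ as the rate to aim for at growing $q$. Our proof also
gives no efficient way to find a point of large value.

\paragraph{Other exponents.}
The argument uses tensors of finite order, so it reaches only integer R\'enyi
orders and their limit. It says nothing about the von Neumann minimum output
entropy or about classical capacity.

\section*{Disclosure of AI assistance}
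This paper, including its proofs, was produced by an AI system. It has not been
independently refereed.

\appendix
\section{Proof of the measurement estimate}\label{app:meas}

\begin{proof}[Proof of Lemma~\ref{lem:meas}]
Take positive definite matrices $B_y$ that form a basis of the $n\times n$
matrices, and let $B_0$ be their sum. The matrices
$E_y=B_0^{-1/2}B_yB_0^{-1/2}$ form a measurement and are again a basis. Let
$D_y$ be the dual basis, so that $X=\sum_y\tr(E_yX)D_y$ for every $X$. Put
$C=\max_y\norm{D_y}_1$.

For a state $\omega$ on $AB$, let $\Delta=\omega-\omega_A\otimes\omega_B$ and
$\Delta_y=\tr_A[(E_y\otimes I)\Delta]$. Then $\Delta=\sum_yD_y\otimes\Delta_y$.
By the quantum Pinsker inequality,
\[
 \varepsilon:=\tfrac12\norm\Delta_1
 \le\tfrac C2\sum_y\norm{\Delta_y}_1
 =\tfrac C2\norm{\omega_{YB}-\omega_Y\otimes\omega_B}_1
 \le C\sqrt{I(Y:B)/2}.
\]

The Alicki--Fannes--Winter inequality \cite{Win16} states that two states on $AB$
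at trace distance $\varepsilon$ have conditional entropies $S(A\mid B)$ that
differ by at most
\[
 2\varepsilon\log\dim A+(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon .
\]
For $0\le\varepsilon\le1$ this is at most $(2\log n+3)\sqrt\varepsilon$. Applied
to $\omega$ and $\omega_A\otimes\omega_B$, the difference is $I(A:B)$. Therefore
$I(A:B)\le(2\log n+3)\sqrt C\;I(Y:B)^{1/4}$.
\end{proof}

\end{document}
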